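\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}[1]{\langle #1\rangle}

\title{\bf Linear-Quadratic Non-zero Sum Differential Game with Two Information Delays: A Short Proof and a Corrected Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We consider the two-player linear-quadratic stochastic differential game with different information delays studied by Ye and Shi. Their main theorem solves its delayed forward-backward system explicitly, assuming that a system of Riccati equations has a solution for which two matrices are invertible. We show by a scalar example that the theorem is false as printed, and we correct the one Riccati equation responsible. With this correction and no further restriction, we give a short proof of the theorem and of the state-estimate feedback formula for the Nash equilibrium. The proof represents combinations of delayed conditional expectations by matrix functions of one variable, so that composition becomes pointwise multiplication. The argument for the delay-free case then applies, and no discretisation is needed.

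\vspace{2mm}
\noindent{\bf Keywords:}\quad Non-zero sum game, delayed information, Riccati equation, Nash equilibrium, delayed forward-backward stochastic differential equations

\section{Introduction}

In a non-zero sum differential game, several players steer one system and each minimizes a separate cost. The subject goes back to Starr and Ho \cite{SH1969}. In the stochastic {\it linear-quadratic} (LQ) case, open-loop Nash equilibria are described by {\it forward-backward stochastic differential equations} (FBSDEs); see Hamad\`ene \cite{H1999} and Sun and Yong \cite{SY2019}. Such linear equations are classically decoupled by a Riccati equation, as in Yong \cite{Y1999}.

When information arrives late, conditional expectations enter the forward equation and one obtains {\it delayed FBSDEs} (DFBSDEs). For a single delay, explicit solutions were given by Zhang and Xu \cite{ZX2017} and by Ma et al. \cite{MXZ2020}, the latter by discretising time. Wang et al. \cite{WZX2021} treated two input channels, one of them delayed, by an orthogonal decomposition. Qi et al. \cite{QXZ2021} used innovations for several differently informed controllers in discrete time.

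The closest work is that of Ye and Shi \cite{YS2025}, who studied the continuous-time game with two different positive delays. The problem and the form of the solution below are theirs. They solve a discretised system by backward induction, pass formally to the limit, and check the result by expanding nested conditional expectations term by term. We know of no other proof of their Theorem 3.1.

In this paper, we replace these computations by a product rule. To a matrix function $f$ we attach the operator $\op{f}_t=\int df(a)\,\E_{t-a}$. The tower property gives $\op{f}_t\op{g}_t=\op{fg}_t$, and the information constraint of a player becomes an indicator function. The whole Riccati system then reduces to one pointwise identity for each player, which has the same shape as in the delay-free game. Existence follows by substitution, and uniqueness by Gronwall's inequality. As in \cite{YS2025}, we assume that the Riccati system is solvable with two matrices invertible. The product rule is the classical multiplicativity of spectral integrals, applied to the projections $\E_s$. It is a continuous version of the decompositions in \cite{WZX2021,QXZ2021}, and of the splitting into mean and fluctuation in Yong \cite{Y2013}. Operator coefficients in LQ problems were studied by Wei et al. \cite{WYY2019}.

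Our statement differs from the printed one in a single equation, and a change is unavoidable. With equation (3.48) of \cite{YS2025}, the stated formulas need not solve the DFBSDEs (Proposition \ref{counter}). We replace it by \eqref{R4} below. The other Riccati equations, the invertibility assumptions and all the conclusions are kept.

Section 2 sets up the game. Section 3 contains the proofs and the counterexample, and Section 4 concludes.

\textit{Notations}: A prime denotes transposition. On a complete probability space, $w(\cdot)$ is a standard Brownian motion, which is scalar because \eqref{state} has one diffusion term. The initial state $x_0$ is square-integrable and independent of $w(\cdot)$, possibly constant. The augmented filtration generated by $x_0$ and $w(\cdot)$ is $\{\mathcal F_t\}$, and $\mathcal F_t:=\mathcal F_0$ for $t<0$. We write $\E_s[\xi]:=\E[\xi|\mathcal F_s]$ and $\|\xi\|:=(\E|\xi|^2)^{1/2}$. All processes are progressively measurable and square-integrable on $[0,T]\times\Omega$. The indices $i,j$ range over $\{1,2\}$, and the argument $t$ is often omitted.

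\section{Problem formulation}

The state $x(\cdot)\in\mathbb R^n$ evolves on $[0,T]$ according to
\begin{equation}\label{state}
dx=[Ax+B_1v_1+B_2v_2]dt+[\bar Ax+\bar B_1v_1+\bar B_2v_2]dw,\qquad x(0)=x_0,
\end{equation}
with constant matrix coefficients. Fix delays $0<h_2<h_1<T$. The admissible set $\mathcal U_{ad}^i$ of player $i$ consists of the $\mathbb R^{d_i}$-valued processes $v_i(\cdot)$ adapted to $\{\mathcal F_{t-h_i}\}$. The costs are
\begin{equation}
J_i(v_1,v_2)=\frac12\E\bigg\{\int_0^T[x'Q_ix+v_i'R_iv_i]dt+x'(T)H_ix(T)\bigg\},
\end{equation}
where $Q_i\geq0$, $H_i\geq0$ and $R_i>0$ are symmetric matrices.

\vspace{1mm}
\noindent\textbf{Problem SDG-ADI:} Find a Nash equilibrium, that is, an admissible pair $(u_1,u_2)$ with
\[
J_1(u_1,u_2)\leq J_1(v_1,u_2),\qquad J_2(u_1,u_2)\leq J_2(u_1,v_2),\qquad\forall(v_1,v_2)\in\mathcal U_{ad}^1\times\mathcal U_{ad}^2.
\]

\section{Main results}

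We start with the standard reduction of the game to its Hamiltonian system.

\begin{mylem}\label{MP}
An admissible pair $(u_1,u_2)$ with state $x$ is a Nash equilibrium if and only if
\begin{equation}\label{stat}
R_iu_i+\E_{t-h_i}[B_i'p_i+\bar B_i'q_i]=0,\qquad i=1,2,
\end{equation}
where
\begin{equation}\label{adj}
-dp_i=[A'p_i+\bar A'q_i+Q_ix]dt-q_i\,dw,\qquad p_i(T)=H_ix(T).
\end{equation}
\end{mylem}

\begin{proof}
A linear backward equation with bounded coefficients and square-integrable data has a unique solution \cite[Chapter 7]{YZ1999}, so $(p_i,q_i)$ is well defined. Replace $u_i$ by $u_i+\varepsilon v$ with $v\in\mathcal U_{ad}^i$, and let $x+\varepsilon y$ be the new state. By It\^o's formula for $p_i'y$, the cost $J_i$ changes by
\[
\varepsilon\,\E\int_0^Tv'[R_iu_i+B_i'p_i+\bar B_i'q_i]dt+\varepsilon^2c(v),\qquad c(v)\geq0.
\]
This is nonnegative for all $\varepsilon\in\mathbb R$ and all $v$ exactly when \eqref{stat} holds.
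\end{proof}

Eliminating $u_i$, we see that Nash equilibria correspond one-to-one to solutions of the DFBSDEs
\begin{equation}\label{DF}
\begin{cases}
dx=b\,dt+\sigma\,dw,\quad x(0)=x_0,\qquad (p_i,q_i)\text{ satisfies \eqref{adj}},\\
b=Ax+\sum_j\E_{t-h_j}[B_{1j}p_j+B_{2j}q_j],\\
\sigma=\bar Ax+\sum_j\E_{t-h_j}[\bar B_{1j}p_j+\bar B_{2j}q_j],
\end{cases}
\end{equation}
where
\[
B_{1j}:=-B_jR_j^{-1}B_j',\quad B_{2j}:=-B_jR_j^{-1}\bar B_j',\quad
\bar B_{1j}:=-\bar B_jR_j^{-1}B_j',\quad \bar B_{2j}:=-\bar B_jR_j^{-1}\bar B_j'.
\]

To solve \eqref{DF} we need a product rule and a differentiation rule. Call a right-continuous matrix function $f$ of bounded variation on $[0,h_1]$ a {\it symbol}. Let $df$ be the matrix measure with $df([0,a])=f(a)$, so that it has mass $f(0)$ at $0$. For a square-integrable $\mathcal F_t$-measurable vector $\xi$, put
\[
\op{f}_t\,\xi:=\int_{[0,h_1]}df(a)\,\E_{t-a}[\xi].
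\]
The norm of this operator is at most the total variation of $df$. A constant symbol acts as the matrix itself, and the indicator $\chi_j(a):=\mathbf 1_{\{a\geq h_j\}}$ acts as $\E_{t-h_j}$.

\begin{mylem}\label{prod}
For any symbols $f,g$ of compatible sizes, $\op{f}_t\op{g}_t=\op{fg}_t$.
\end{mylem}

\begin{proof}
By the tower property, $\op{f}_t\op{g}_t\,\xi=\iint df(a)\,dg(c)\,\E_{t-\max(a,c)}[\xi]$. The image of the measure $df(a)\,dg(c)$ under the map $\max$ gives $[0,r]$ the mass $f(r)g(r)$, so it equals $d(fg)$.
\end{proof}

The second rule is Leibniz's formula, in the form also used in \cite{YS2025}.

\begin{mylem}\label{leib}
Let $K(t,s)$, $0\leq t\leq T$, $t\leq s\leq t+h$, be bounded, Borel, and absolutely continuous in $t$ with $\partial_tK$ bounded. If $dx=b\,dt+\sigma\,dw$ for any processes $b,\sigma$, then $Y(t):=\int_t^{t+h}K(t,s)\E_{s-h}[x(t)]ds$ is absolutely continuous, and
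\[
\dot Y=K(t,t+h)x-K(t,t)\E_{t-h}[x]+\int_t^{t+h}\big\{\partial_tK(t,s)\E_{s-h}[x(t)]+K(t,s)\E_{s-h}[b(t)]\big\}ds.
\]
\end{mylem}

\begin{proof}
Stochastic integrals over times after $s-h$ vanish under $\E_{s-h}$. Hence $\phi(t,s):=K(t,s)\E_{s-h}[x(t)]$ is absolutely continuous in $t$, and its derivative is the expression in braces. Now integrate
\[
\phi(s\wedge t,s)-\phi((s-h)^+,s)=\int_{(s-h)^+}^{s\wedge t}\partial_\tau\phi(\tau,s)d\tau
\]
over $s\in[0,t+h]$. The left side gives $Y(t)-Y(0)+\int_0^t[\phi(\tau,\tau)-\phi(\tau,\tau+h)]d\tau$. By Fubini's theorem, the right side gives $\int_0^t\int_\tau^{\tau+h}\partial_\tau\phi(\tau,s)\,ds\,d\tau$.
\end{proof}

We next state the Riccati equations. The unknowns are $n\times n$ matrix functions $P_i(t)$, $\hat P_i(t,s)$ for $t\leq s\leq t+h_1$, and $\check P_i(t,s)$ for $t\leq s\leq t+h_2$, where $t\in[0,T]$. We collect them in the symbol
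\begin{equation}\label{S}
S_i(t,a):=P_i(t)+\int_{h_1-a}^{h_1}\hat P_i(t,t+\theta)d\theta+\int_{(h_2-a)^+}^{h_2}\check P_i(t,t+\theta)d\theta,\qquad 0\leq a\leq h_1,
\end{equation}
and write $\hat S_i(t):=S_i(t,h_1)$, $\check S_i(t):=S_i(t,h_2)$. The following functions of $t$ abbreviate the coefficients in \cite{YS2025}:
\begin{align*}
\Gamma_1&:=I-\bar B_{21}P_1-\bar B_{22}P_2,&\Gamma_2&:=I-\bar B_{22}P_2,\\
G_1&:=\Gamma_1^{-1}(\bar A+\bar B_{11}\hat S_1+\bar B_{12}\hat S_2),&G_2&:=\Gamma_2^{-1}(\bar A+\bar B_{12}\check S_2),\\
\bar M_1&:=\Gamma_2^{-1}(\bar B_{11}\hat S_1+\bar B_{21}P_1G_1),&\bar M_2&:=\bar B_{12}\check S_2+\bar B_{22}P_2G_2,\\
M_1&:=B_{11}\hat S_1+B_{21}P_1G_1+B_{22}P_2\bar M_1,&M_2&:=B_{12}\check S_2+B_{22}P_2G_2,\\
\bar N&:=\Gamma_2^{-1}\bar B_{12},&N&:=B_{12}+B_{22}P_2\bar N.
\end{align*}
With $a=t+h_1-s$ in \eqref{R4}, the Riccati equations are
\begin{align}
-\dot P_i&=A'P_i+P_iA+\bar A'P_i\bar A+Q_i+\hat P_i(t,t+h_1)+\check P_i(t,t+h_2),\label{R1}\\
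\hat P_i(t,t)&=\hat S_iM_1+\bar A'P_i\bar M_1,\label{R2}\\
\check P_i(t,t)&=\check S_iM_2+\bar A'P_i\bar M_2,\label{R3}\\
-\partial_t\hat P_i(t,s)&=A'\hat P_i(t,s)+\hat P_i(t,s)A+\mathbf 1_{\{s-t<h_1-h_2\}}\Big\{\big[S_i(t,a)N+\bar A'P_i\bar N\big]\hat P_2(t,s)\nonumber\\
&\qquad+\hat P_i(t,s)\big[M_2+N(S_2(t,a)-\check S_2)\big]\Big\},\label{R4}\\
\check P_i(t,s)&=e^{A'(s-t)}\check P_i(s,s)e^{A(s-t)},\label{R5}
\end{align}
for $t,s<T$, together with $P_i(T)=H_i$ and $\hat P_i(t,s)=\check P_i(t,s)=0$ for $s\geq T$. Solutions are bounded Borel functions, absolutely continuous in $t$, and the differential equations hold in integrated form. This includes the usual piecewise smooth solutions.

\begin{mythm}\label{main}
Suppose that \eqref{R1}--\eqref{R5} have a solution for which $\Gamma_1(t)$ and $\Gamma_2(t)$ are invertible for every $t\in[0,T]$. Then DFBSDEs \eqref{DF} have exactly one solution, and it satisfies
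\begin{align}
p_i(t)&=P_i(t)x(t)+\int_0^{h_1}\hat P_i(t,t+\theta)\E_{t-h_1+\theta}[x(t)]d\theta\nonumber\\
&\quad+\int_0^{h_2}\check P_i(t,t+\theta)\E_{t-h_2+\theta}[x(t)]d\theta,\label{p}\\
q_i&=P_i\Big\{\bar Ax+\sum\nolimits_j\E_{t-h_j}[\bar B_{1j}p_j+\bar B_{2j}q_j]\Big\},\label{q}\\
dx&=\big\{Ax+M_1\E_{t-h_1}[x]+Nz+M_2\E_{t-h_2}[x]\big\}dt\nonumber\\
&\quad+\big\{\bar Ax+\bar M_1\E_{t-h_1}[x]+\bar Nz+\bar M_2\E_{t-h_2}[x]\big\}dw,\label{x}
\end{align}
where $z(t):=\int_0^{h_1-h_2}\hat P_2(t,t+\theta)\E_{t-h_1+\theta}[x(t)]d\theta$.
\end{mythm}

\begin{proof}
The matrices $\Gamma_j^{-1}(t)$ are continuous, hence bounded. The equations then show that $\dot P_i$, $\partial_t\hat P_i$ and $\partial_t\check P_i$ are bounded. Thus all the symbols $f(t,\cdot)$ below define operators $\op f:=\op{f(t,\cdot)}_t$ that are bounded uniformly in $t$.

{\it Step 1. The closed-loop coefficients.} The symbol $\Gamma:=I-\sum_j\chi_j\bar B_{2j}P_j$ is a step function with values $I,\Gamma_2,\Gamma_1$, so $\Gamma^{-1}$ is a symbol. We may therefore define symbols $G,F$ by
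\begin{equation}\label{FG}
G=\bar A+\sum\nolimits_j\chi_j(\bar B_{1j}S_j+\bar B_{2j}P_jG),\qquad
F=A+\sum\nolimits_j\chi_j(B_{1j}S_j+B_{2j}P_jG).
\end{equation}
Solving the first equation gives $G=\bar A$ on $[0,h_2)$, $G=G_2+\bar N(S_2-\check S_2)$ on $[h_2,h_1)$, and $G=G_1$ at $h_1$. Since $S_j$ is continuous in $a$, the same equation shows that the jump of $G$ at $h_1$ satisfies $\Gamma_2\Delta G=\bar B_{11}\hat S_1+\bar B_{21}P_1G_1$. Therefore
\begin{equation}\label{FG2}
\begin{aligned}
G&=\bar A+\chi_1\bar M_1+\chi_2[\bar M_2+\bar N(S_2-\check S_2)],\\
F&=A+\chi_1M_1+\chi_2[M_2+N(S_2-\check S_2)].
\end{aligned}
\end{equation}
Consequently \eqref{p}--\eqref{x} read
\begin{equation}\label{short}
p_i=\op{S_i}x,\qquad q_i=P_i\sigma,\qquad dx=\op Fx\,dt+\op Gx\,dw.
\end{equation}
The last equation has a unique solution with $x(0)=x_0$. Indeed, since $\op F$ and $\op G$ are bounded, its Picard map is a contraction in the norm $\sup_te^{-\lambda t}\|x(t)\|$ for large $\lambda$.

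{\it Step 2. The Riccati equations as one identity.} In this step, unless arguments are shown, $\hat P_i$ and $\partial_t\hat P_i$ are evaluated at $(t,t+h_1-a)$, and $\check P_i$ and $\partial_t\check P_i$ at $(t,t+h_2-a)$. Thus $\partial_aS_i=\hat P_i+(1-\chi_2)\check P_i$. For any $x$ with $dx=b\,dt+\sigma\,dw$, Lemma \ref{leib} gives
\begin{equation}\label{ito}
d(\op{S_i}x)=\big[\op{D_i}x+\op{S_i}b\big]dt+P_i\sigma\,dw.
\end{equation}
Here the symbol $D_i$ starts from $\dot P_i+\hat P_i(t,t+h_1)+\check P_i(t,t+h_2)$ at $a=0$. It jumps by $-\check P_i(t,t)$ at $h_2$ and by $-\hat P_i(t,t)$ at $h_1$, and elsewhere it has density $\partial_t\hat P_i+(1-\chi_2)\partial_t\check P_i$. We claim that, for almost every $t$,
\begin{equation}\label{ric}
\Lambda_i:=D_i+A'S_i+S_iF+\bar A'P_iG+Q_i=0\qquad\text{on }[0,h_1].
\end{equation}
The symbol $\Lambda_i$ is absolutely continuous apart from possible jumps at $h_1$ and $h_2$. Its value at $0$ vanishes by \eqref{R1}. By \eqref{FG2}, its two jumps are
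\[
-\hat P_i(t,t)+\hat S_iM_1+\bar A'P_i\bar M_1,\qquad-\check P_i(t,t)+\check S_iM_2+\bar A'P_i\bar M_2,
\]
and these vanish by \eqref{R2} and \eqref{R3}. Finally,
\[
\partial_a\Lambda_i=
\begin{cases}
\partial_t\hat P_i+\partial_t\check P_i+A'(\hat P_i+\check P_i)+(\hat P_i+\check P_i)A,&0<a<h_2,\\
\partial_t\hat P_i+A'\hat P_i+\hat P_iF+(S_iN+\bar A'P_i\bar N)\hat P_2,&h_2<a<h_1,
\end{cases}
\]
which vanishes by \eqref{R4} and \eqref{R5}. This proves \eqref{ric}.

{\it Step 3. Existence.} Let $x$ solve the last equation of \eqref{short}, and put $b:=\op Fx$, $\sigma:=\op Gx$, $p_i:=\op{S_i}x$, $q_i:=P_i\sigma$. By Lemma \ref{prod}, applying \eqref{FG} to $x$ gives the last two lines of \eqref{DF}. By \eqref{ito}, Lemma \ref{prod} and \eqref{ric},
\[
dp_i=\op{D_i+S_iF}x\,dt+q_i\,dw=-[A'p_i+\bar A'q_i+Q_ix]dt+q_i\,dw.
\]
Also $p_i(T)=H_ix(T)$, because $S_i(T,\cdot)=H_i$.

{\it Step 4. Uniqueness.} For an arbitrary solution of \eqref{DF}, set
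\[
\eta_i:=p_i-\op{S_i}x,\qquad\zeta_i:=q_i-P_i\sigma,\qquad\tilde b:=b-\op Fx,\qquad\tilde\sigma:=\sigma-\op Gx.
\]
Apply \eqref{FG} to $x$ and subtract the result from \eqref{DF}:
\[
\op\Gamma\tilde\sigma=\sum\nolimits_j\E_{t-h_j}[\bar B_{1j}\eta_j+\bar B_{2j}\zeta_j],\qquad
\tilde b=\sum\nolimits_j\E_{t-h_j}[B_{1j}\eta_j+B_{2j}(\zeta_j+P_j\tilde\sigma)].
\]
By Lemma \ref{prod}, $\op\Gamma$ has the bounded inverse $\op{\Gamma^{-1}}$. So $\|\tilde\sigma\|$ and $\|\tilde b\|$ are at most a constant times $\|\eta\|+\|\zeta\|$, where $\eta=(\eta_1,\eta_2)$ and $\zeta=(\zeta_1,\zeta_2)$. From \eqref{adj}, \eqref{ito} and \eqref{ric},
\[
-d\eta_i=\big[A'\eta_i+\bar A'(\zeta_i+P_i\tilde\sigma)+\op{S_i}\tilde b\big]dt-\zeta_i\,dw,\qquad\eta_i(T)=0.
\]
It\^o's formula for $|\eta|^2$ now gives, for some constant $C$,
\begin{align*}
\|\eta(t)\|^2+\int_t^T\|\zeta\|^2d\tau&\leq2C\int_t^T\|\eta\|\big(\|\eta\|+\|\zeta\|\big)d\tau\\
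&\leq(2C+2C^2)\int_t^T\|\eta\|^2d\tau+\frac12\int_t^T\|\zeta\|^2d\tau.
\end{align*}
By Gronwall's inequality $\eta=\zeta=0$, and so $\tilde b=\tilde\sigma=0$. Hence \eqref{short} holds, and by Step 1 it determines the solution.
\end{proof}

\begin{Remark}
The uniqueness argument in \cite{YS2025} compares two backward processes along the closed-loop state. A second solution of \eqref{DF} could have a different state, and the terms $\tilde b,\tilde\sigma$ in Step 4 account for this.
\end{Remark}

The equilibrium now follows by the same elimination as in \cite[Theorem 3.2]{YS2025}. Define
\begin{align*}
\tilde R_2&:=R_2+\bar B_2'P_2\bar B_2,\qquad
\tilde R_1:=R_1+\bar B_1'P_1\bar B_1-\bar B_1'P_1\bar B_2\tilde R_2^{-1}\bar B_2'P_2\bar B_1,\\
O_1&:=B_1'\hat S_1+\bar B_1'P_1\bar A-\bar B_1'P_1\bar B_2\tilde R_2^{-1}(B_2'\hat S_2+\bar B_2'P_2\bar A).
\end{align*}

\begin{mythm}\label{nash}
Suppose that \eqref{R1}--\eqref{R5} have a solution for which $\tilde R_1(t)$ and $\tilde R_2(t)$ are invertible for every $t\in[0,T]$. Then \textbf{Problem SDG-ADI} has a unique Nash equilibrium, given by the state-estimate feedback
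\begin{align}
u_1&=-\tilde R_1^{-1}O_1\E_{t-h_1}[x],\label{u1}\\
u_2&=-\tilde R_2^{-1}\big\{\bar B_2'P_2\bar B_1u_1+B_2'z+(B_2'\check S_2+\bar B_2'P_2\bar A)\E_{t-h_2}[x]\big\}.\label{u2}
\end{align}
\end{mythm}

\begin{proof}
The identity $\det(I+UV)=\det(I+VU)$ gives $\det R_2\det\Gamma_2=\det\tilde R_2$ and
\[
\det R_1\det R_2\det\Gamma_1=\det\begin{bmatrix}R_1+\bar B_1'P_1\bar B_1&\bar B_1'P_1\bar B_2\\ \bar B_2'P_2\bar B_1&\tilde R_2\end{bmatrix}=\det\tilde R_1\det\tilde R_2.
\]
So Theorem \ref{main} applies, and by Lemma \ref{MP} there is exactly one equilibrium. Along it, $q_i=P_i(\bar Ax+\bar B_1u_1+\bar B_2u_2)$, and Lemma \ref{prod} gives
\[
\E_{t-h_1}[p_1]=\op{\chi_1S_1}x=\hat S_1\E_{t-h_1}[x],\qquad
\E_{t-h_2}[p_2]=\op{\chi_2S_2}x=\check S_2\E_{t-h_2}[x]+z.
\]
Thus \eqref{stat} for $i=2$ is \eqref{u2}, and for $i=1$ it is
\[
(R_1+\bar B_1'P_1\bar B_1)u_1+(B_1'\hat S_1+\bar B_1'P_1\bar A)\E_{t-h_1}[x]+\bar B_1'P_1\bar B_2\E_{t-h_1}[u_2]=0.
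\]
Inserting \eqref{u2} and $\E_{t-h_1}[z]=(\hat S_2-\check S_2)\E_{t-h_1}[x]$ yields \eqref{u1}.
\end{proof}

This completes the proofs of both theorems. It remains to explain the correction. Equations \eqref{p}--\eqref{x} are (3.42)--(3.44) of \cite{YS2025}, and \eqref{R1}--\eqref{R3}, \eqref{R5} are its (3.45)--(3.47), (3.49). In its equation (3.48), where we read $\hat P_2(t)$ as $P_2(t)$, the expression in braces in \eqref{R4} is replaced by
\begin{equation}\label{printed}
\big[\hat S_iN+\bar A'P_i\bar N\big]\hat P_2(t,s)+\hat P_i(t,s)M_2.
\end{equation}
That is, $S_i(t,a)$ is frozen at $a=h_1$ in the first term, and $S_2(t,a)$ at $a=h_2$ in the second. The discrete recursion (3.17) of \cite{YS2025} does contain the counterparts of both varying terms, so the discrepancy arises in the formal passage to the limit.

With \eqref{printed}, Steps 1 and 2 are unchanged, except that on $(h_2,h_1)$ we get
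\[
\partial_a\Lambda_i=(S_i-\hat S_i)N\partial_aS_2+(\partial_aS_i)N(S_2-\check S_2).
\]
Hence \eqref{ric} is replaced by
\begin{equation}\label{defect}
\Lambda_i=\chi_2\,(S_i-\hat S_i)N(S_2-\check S_2).
\end{equation}
When this vanishes identically, Steps 3 and 4 prove the printed statement too. In general, the computation in Step 3 shows that \eqref{p}--\eqref{x} describe a solution of \eqref{DF} if and only if $\op{\Lambda_i}x=0$ for almost every $t$ and $i=1,2$. This condition can fail.

\begin{myprop}\label{counter}
Let $n=d_i=1$, $A=\bar B_i=Q_i=0$, $\bar A=B_i=R_i=H_i=x_0=1$, $h_1=T/2$ and $h_2=T/4$. For all sufficiently small $T>0$, the Riccati equations with \eqref{printed} have a solution with $\Gamma_1=\Gamma_2=1$ for which no solution of \eqref{DF} satisfies \eqref{p}--\eqref{x}.
\end{myprop}

\begin{proof}
Here $\Gamma_j=G=1$, $N=-1$, $M_1=-\hat S_1$, $M_2=-\check S_2$ and $\bar M_j=\bar N=0$. Take any Borel kernels $\hat P_i,\check P_i$ that are bounded by $2$ and vanish for $s\geq T$. Define $P_i$ by \eqref{R1} with $P_i(T)=1$, and $S_i$ by \eqref{S}. In the supremum norm, $S_i=1+O(T)$, and $S_i$ depends on the kernels with Lipschitz constant $O(T)$. Define new kernels to be zero for $s\geq T$, and for $s<T$ let
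\begin{align*}
\check P_i^{\rm new}(t,s)&:=-\check S_i(s)\check S_2(s),\\
\hat P_i^{\rm new}(t,s)&:=-\hat S_i(s)\hat S_1(s)-\int_t^s\mathbf 1_{\{s-\tau<h_1-h_2\}}\big[\hat S_i(\tau)\hat P_2(\tau,s)+\hat P_i(\tau,s)\check S_2(\tau)\big]d\tau.
\end{align*}
These values are $-1+O(T)$, and they depend on the old kernels with Lipschitz constant $O(T)$. For small $T$, the contraction principle therefore gives a solution of the Riccati equations with \eqref{printed}, and $\hat P_2(t,s)<0$ for $s<T$. For $t<h_1$, the function $S_2(t,\cdot)$ is then strictly decreasing on $[h_2,h_1]$. So $\Lambda_2(t,\cdot)>0$ on $(h_2,h_1)$ by \eqref{defect}.

Suppose that the solution $x$ of \eqref{x} satisfies $\op{\Lambda_2}x=0$ for almost every $t$. Fix such a $t<h_1$. For $h_2<\alpha<\beta<h_1$, the function $\mathbf 1_{[\alpha,\beta)}/\Lambda_2$, extended by zero, is a symbol. Applying it and using Lemma \ref{prod} gives $\E_{t-\alpha}[x(t)]=\E_{t-\beta}[x(t)]$. Take $\beta>t$ and let $\alpha\downarrow h_2$. Since Brownian martingales are continuous, we obtain $\E_{t-h_2}[x(t)]=\E[x(t)]$.

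Because $F=F\chi_2$, the drift $\op Fx$ is then deterministic for almost every $t<h_1$. As $G=1$, it follows that
\[
0=\E_{t-h_2}[x(t)]-\E[x(t)]=\int_0^{t-h_2}x(\tau)dw(\tau)\qquad\text{for almost every }t\in(h_2,h_1).
\]
By It\^o's isometry this is impossible, since $x$ is continuous and $x(0)=1$.
\end{proof}

\section{Concluding remarks}

We have solved the DFBSDEs of the game with two information delays and obtained its unique Nash equilibrium, assuming that the corrected Riccati system is solvable with $\Gamma_1,\Gamma_2$ invertible. In terms of symbols, the delays enter the closed-loop coefficients \eqref{FG} only through the indicators $\chi_j$. The five Riccati equations say that the symbol $\Lambda_i$ has zero initial value, zero jumps and zero derivative.

As in \cite{YS2025}, solvability of the Riccati system on a given horizon is a hypothesis, and criteria for it would be useful. Proposition \ref{counter} refutes the solution formula under the printed Riccati system. We have not decided whether solvability of that system still implies unique solvability of \eqref{DF}.

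\end{document}
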